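# The price of continuity in the rank-$(R_1,\dots,R_N)$ approximation of tensors of a given order

Claude

*Autonomous unpublished manuscript*

In this paper we determine how much accuracy is lost when the low multilinear rank approximation of a real parameter-dependent tensor is not allowed to jump. The loss is the worst-case factor by which the squared error exceeds the optimal one, up to an arbitrarily small additive term. For tensors of order $N\ge3$ we obtain the following results. (1) For one parameter and rank 1 the factor is $2-2^{2-N}$. For supersymmetric rank-1 approximations of supersymmetric third-order tensors it is $1+\sqrt3/2$. (2) For one parameter, the worst case over all sizes and ranks is $2-2^{1-N}$, which is $7/4$ in the third-order case. For $k$ parameters it is $(k+1)[1-(k/(k+1))^N]$, provided the ranks may be exceeded by about $\sqrt{2k}$. (3) For $k$ parameters and any rank excess $p\ge0$, the worst case lies within absolute constant factors of $\min(k,N)+\sqrt k/(p+1)$. The effects of the order and of the number of parameters thus add up instead of multiplying.

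KEYWORDS: multilinear algebra; higher-order tensors; rank reduction; parameter-dependent tensors; quasi-optimality

## 1. INTRODUCTION

### 1.1. Basic definitions and notation

All quantities are real. We write vectors as italic capitals, matrices as bold-face capitals and tensors as script letters. For $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_N}$, the matrix $\mathbf A_{(n)}$ has the $n$-mode vectors as its columns. Its rank is the $n$-rank of $\mathcal A$, and we put $\mathbf G_n(\mathcal A)=\mathbf A_{(n)}\mathbf A_{(n)}^{\rm T}$. The norm $\|\cdot\|$ is the Frobenius norm and $\circ$ is the outer product. We abbreviate $\mathcal A\times_1\mathbf E_1\cdots\times_N\mathbf E_N$ to $(\bigotimes_n\mathbf E_n)\mathcal A$.

The $i$th largest eigenvalue of a symmetric matrix $\mathbf G$ is $\mu_i(\mathbf G)$. We set $\mu_i=0$ if $i$ exceeds the size of $\mathbf G$, and $\mu_i=+\infty$ if $i\le0$. Scalar functions, such as $u_+=\max(u,0)$, act on symmetric matrices through the eigenvalues. The semidefinite order is written $\preceq$. A *contraction* is a symmetric matrix with $\mathbf 0\preceq\mathbf E\preceq\mathbf I$. All projectors are orthogonal.

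Fix ranks $1\le R_n\le I_n$. Let $e(\mathcal A)$ be the minimum of $\|\mathcal A-\hat{\mathcal A}\|^2$ over the tensors $\hat{\mathcal A}$ with $n$-ranks at most $R_n$. For contractions $\mathbf E_n$, define

$$f_{\mathcal A}(\mathbf E_1,\dots,\mathbf E_N)=\big\langle\mathcal A,(\mathbf I-\textstyle\bigotimes_n\mathbf E_n)\mathcal A\big\rangle .$$

Diagonalizing the $\mathbf E_n$ shows that

$$\|\mathcal A-(\textstyle\bigotimes_n\mathbf E_n)\mathcal A\|^2\le f_{\mathcal A}(\mathbf E_1,\dots,\mathbf E_N)\le\sum_n\operatorname{tr}[(\mathbf I-\mathbf E_n)\mathbf G_n(\mathcal A)].\tag{1}$$

For projectors $\mathbf P_n$, the number $f_{\mathcal A}(\mathbf P_1,\dots,\mathbf P_N)$ is the least squared error of a tensor whose $n$-mode vectors lie in the range of $\mathbf P_n$ for all $n$. Its minimum over projectors of ranks $R_n$ is $e(\mathcal A)$. Moreover, $\sum_{i>R_n}\mu_i(\mathbf G_n(\mathcal A))\le e(\mathcal A)$.

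Multiplication by a contraction in one mode does not increase $e$, any $n$-rank or any $\mu_i(\mathbf G_n)$. In the other modes it can only decrease $\mathbf G_n$ in the semidefinite order.

### 1.2. Problem definition

In Reference [1], De Lathauwer points out a difference between matrices and tensors that depend on a parameter. When two singular values of a matrix cross, the competing best approximations are linked by a transition subspace. For tensors such a link may be missing, and the best approximation then jumps (Example 6 of Reference [1]). We ask what it costs to avoid these jumps.

A *$k$-parameter family* is a continuous map $x\mapsto\mathcal A(x)$ on a compact polyhedron $\Omega$ of dimension at most $k$, for instance $[0,1]^k$. We assume $k\ge1$ and allow a rank excess $p\ge0$. We look for a *continuous* family $\hat{\mathcal A}(x)$, with $n$-ranks at most $R_n+p$, such that

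$$\|\mathcal A(x)-\hat{\mathcal A}(x)\|^2\le c\,e(\mathcal A(x))+\delta\qquad\text{for all }x\in\Omega.\tag{2}$$

The *price of continuity* $c(k,N,p)$ is the infimum of the $c$ for which this is possible for all sizes, all ranks, all $k$-parameter families of order $N$ and all $\delta>0$. If $e$ does not vanish on the family, $\delta$ can be absorbed by an arbitrarily small increase of $c$.

Let $J=\sqrt{2k}+O(1)$ be the largest integer with $J(J+1)/2\le k+1$, and let

$$\gamma(k,N)=(k+1)\Big[1-\Big(\frac{k}{k+1}\Big)^N\Big]\le\min(k+1,N).$$

Our two main results hold for $N\ge3$. The first is

$$c(k,N,p)=\gamma(k,N)\qquad\text{if }p\ge J-1.\tag{3}$$

For $k=1$ we have $J=1$, so no rank excess is needed; in particular $c(1,3,0)=7/4$. The second result holds for all $k$ and $p$:

$$\frac14\le\frac{c(k,N,p)}{\min(k+1,N)+J/(p+1)}\le75.\tag{4}$$

These are existence results. Our constructions start from best approximations at finitely many parameter values, and we make no claim about computational cost.

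The closest earlier work is the following. Truncation of the multilinear singular value decomposition [2] has squared error at most $Ne(\mathcal A)$, but it is discontinuous. Dynamical tensor approximation [3] yields continuous paths, but its quasi-optimality is local in time and presupposes a differentiable best approximation. For matrices, Reference [4] studies when best approximations are measurable or continuous. Reference [5] uses a parameter-independent random sketch with $p\ge2$. It obtains the factor $1+R/(p-1)$ for the expected integrated squared error, together with probabilistic uniform bounds on an interval. In contrast, (3) and (4) concern every parameter value, need no spectral gap, do not depend on the ranks and are two-sided.

The paper proceeds as follows. Section 2 collects two auxiliary facts about matrices. Section 3 explains how several best approximations of a tensor can be mixed. Section 4 treats rank 1. Sections 5 and 6 prove (3) and (4) respectively, and Section 7 concludes. A probabilistic estimate is deferred to the Appendix.

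## 2. THE MATRIX CASE: TWO AUXILIARY FACTS

Both lemmas in this section rest on classical arguments. The symmetric matrices with an eigenvalue of multiplicity at least $j$ form a semialgebraic set of codimension $j(j+1)/2-1$ [6]. We freely use the closure properties of semialgebraic sets and maps, and the fact that the dimension of such a set is at most the dimension of a projection plus the largest fibre dimension [7].

**Lemma 1**

Let $\mathbf G(x)$ be a $k$-parameter family of positive semidefinite $(I\times I)$-matrices, let $1\le R\le I$ and let $\eta>0$. There is a continuous semialgebraic family of contractions $\mathbf E(x)$ of rank at most $R+J-1$ such that

$$\operatorname{tr}(\mathbf E\mathbf G)\ge\operatorname{tr}(\mathbf F\mathbf G)-\eta$$

for every $x$ and every contraction $\mathbf F$ of trace $R$.

*Proof*

If $I<R+J$, take $\mathbf E=\mathbf I$. Otherwise let $\Sigma$ be the set of symmetric matrices with an eigenvalue of multiplicity at least $J+1$. Its codimension exceeds $k$. If $\mathbf G_0$ is a piecewise linear approximation of $\mathbf G$, the difference set $\Sigma-\mathbf G_0(\Omega)$ therefore has empty interior. Adding a small constant matrix to $\mathbf G_0$ gives a family $\mathbf G'$ that avoids $\Sigma$ and satisfies $\|\mathbf G'-\mathbf G\|\le\eta/(2R)$.

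Now $\mu_R(\mathbf G')>\mu_{R+J}(\mathbf G')$ everywhere. Let $\mathbf E=h(\mathbf G')$, where $h$ is $0$ up to $\mu_{R+J}(\mathbf G')$, is $1$ from $\mu_R(\mathbf G')$ on, and is affine in between. Then $\mathbf E$ has the required rank, and it dominates a projector on $R$ leading eigenvectors of $\mathbf G'$. Hence $\operatorname{tr}(\mathbf E\mathbf G)\ge\sum_{i\le R}\mu_i(\mathbf G)-\eta$. Finally, $\operatorname{tr}(\mathbf F\mathbf G)\le\sum_{i\le R}\mu_i(\mathbf G)$, as one sees in an eigenbasis of $\mathbf G$. ■

A much smaller rank excess does entail a loss.

**Lemma 2**

For $N\ge2$ we have $c(k,N,p)\ge(J-p)/(p+1)$.

*Proof*

Since $c\ge1$, we may assume that $R=J-1-p\ge1$. We use $(J\times J)$-matrices, viewed as $(J\times J\times1\times\cdots\times1)$-tensors, and ranks $(R,R,1,\dots,1)$. The parameter is a contraction $\mathbf F$ of trace $p+1$. These contractions form a convex body, homeomorphic to a simplex of dimension $J(J+1)/2-1\le k$.

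Let $\mathbf A(\mathbf F)=h(\mathbf F)$, where $h\ge1$ is continuous, $h(0)=\sqrt J$ and $h(u)=1$ for $u\ge1/J$. Since $\mu_{p+1}(\mathbf F)\ge1/J$, we have $e\le p+1$.

Let $\hat{\mathbf A}(\mathbf F)$ be continuous and of rank at most $R+p=J-1$. Let $\mathbf S$ range over the positive semidefinite matrices of trace 1. Associate with $(\mathbf F,\mathbf S)$ all pairs $(\mathbf F',\mathbf S')$ such that $\mathbf F'$ minimizes $\operatorname{tr}(\mathbf S\mathbf F')$ and $\mathbf S'\hat{\mathbf A}(\mathbf F)=\mathbf 0$. This correspondence on a compact convex set has a closed graph and non-empty convex values. By Kakutani's theorem [8] it has a fixed point $(\mathbf F,\mathbf S)$.

At this point the squared error is at least $\operatorname{tr}[\mathbf Q\,h(\mathbf F)^2]$, where $\mathbf Q$ projects on the range of $\mathbf S$. If $\operatorname{rank}\mathbf S\ge J-p$, this is at least $J-p$. Otherwise the minimum $\operatorname{tr}(\mathbf S\mathbf F)$ is zero. Then the range of $\mathbf S$ lies in the kernel of $\mathbf F$, and the squared error is at least $J$. ■

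## 3. THE TENSOR CASE: MIXING BEST APPROXIMATIONS

Let $\eta>0$. Triangulate $\Omega$ and choose optimal projectors $\mathbf P_1^v,\dots,\mathbf P_N^v$ at each vertex $v$. Let $\omega_v(x)$ be the barycentric coordinates of $x$; at most $k+1$ of them are non-zero. By uniform continuity, a sufficiently fine triangulation satisfies

$$f_{\mathcal A(x)}(\mathbf P_1^v,\dots,\mathbf P_N^v)\le e(\mathcal A(x))+\eta\qquad\text{whenever }\omega_v(x)>0.\tag{5}$$

**Lemma 3**

For $p\ge J-1$ and any $\delta>0$, inequality (2) can be met with $c=\gamma(k,N)$ and $\hat{\mathcal A}=(\bigotimes_n\mathbf E_n)\mathcal A$. Here the $\mathbf E_n$ are continuous semialgebraic contractions of rank at most $R_n+J-1$.

*Proof*

Fix $x$, and assign to each mode $n$ a vertex $v_n$ with $\omega_{v_n}(x)>0$. For $v\in\{v_1,\dots,v_N\}$, let $\boldsymbol\Pi_v$ act as $\mathbf P_n^v$ in the modes with $v_n=v$ and as the identity in the others. These projectors commute and their product is $\bigotimes_n\mathbf P_n^{v_n}$. Therefore

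$$\mathbf I-\textstyle\bigotimes_n\mathbf P_n^{v_n}\preceq\sum_v(\mathbf I-\boldsymbol\Pi_v)\preceq\sum_v(\mathbf I-\bigotimes_n\mathbf P_n^v).$$

By (5), $f_{\mathcal A}(\mathbf P_1^{v_1},\dots,\mathbf P_N^{v_N})$ is at most $e+\eta$ times the number of *distinct* vertices among $v_1,\dots,v_N$.

Now put $\mathbf F_n=\sum_v\omega_v\mathbf P_n^v$. Since $f_{\mathcal A}$ is affine in each argument, $f_{\mathcal A}(\mathbf F_1,\dots,\mathbf F_N)$ is the expectation of $f_{\mathcal A}(\mathbf P_1^{v_1},\dots,\mathbf P_N^{v_N})$ when the $v_n$ are drawn independently with probabilities $\omega_v$. Hence

$$f_{\mathcal A}(\mathbf F_1,\dots,\mathbf F_N)\le(e+\eta)\sum_v[1-(1-\omega_v)^N]\le\gamma(k,N)(e+\eta),\tag{6}$$

where the last step uses concavity.

Each $\mathbf F_n$ has trace $R_n$, but its rank may be too large. As a function of its $n$th argument, $f_{\mathcal A}$ equals $\|\mathcal A\|^2-\operatorname{tr}(\mathbf F_n\mathbf G)$, with $\mathbf G$ positive semidefinite and continuous in $x$. For $n=1,\dots,N$ in turn, replace $\mathbf F_n$ by the contraction $\mathbf E_n$ of Lemma 1. This increases $f_{\mathcal A}$ by at most $N\eta$ in total. The claim follows from (1) for small $\eta$. ■

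Without rank excess we will need the following cruder auxiliary bound. It adapts an inequality for products of projectors from Reference [9].

**Lemma 4**

We have $c(k,N,p)\le k+1$ for all $p\ge0$.

*Proof*

Let $\chi_v=\omega_v/\max_u\omega_u$ and $\mathbf C_v=\bigotimes_n[\mathbf I-\chi_v(\mathbf I-\mathbf P_n^v)]$. Obtain $\hat{\mathcal A}$ by applying all the $\mathbf C_v$ to $\mathcal A$ in a fixed order. At every $x$ some $\chi_v$ equals 1, so the $n$-ranks are at most $R_n$. For any contraction $\mathbf C$, convexity of the square in an eigenbasis gives

$$\|\mathcal A-\mathbf C\mathcal B\|^2=\|(\mathbf I-\mathbf C)\mathcal A+\mathbf C(\mathcal A-\mathcal B)\|^2\le\langle\mathcal A,(\mathbf I-\mathbf C)\mathcal A\rangle+\|\mathcal A-\mathcal B\|^2 .$$

At most $k+1$ of the $\mathbf C_v$ differ from $\mathbf I$, and $\mathbf C_v\succeq\bigotimes_n\mathbf P_n^v$. Induction and (5) yield $\|\mathcal A-\hat{\mathcal A}\|^2\le(k+1)(e+\eta)$. ■

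## 4. RANK-1 APPROXIMATION WITH ONE PARAMETER

In this section $k=1$, $p=0$ and all $R_n=1$. The price is defined as before, but for tensors of one fixed size.

### 4.1. Arbitrary tensors

**Theorem 1**

If $N\ge2$ and all $I_n\ge2$, the price of continuity of the rank-1 approximation is $2-2^{2-N}$.

*Proof*

Inequality (5) remains true if every $\mathbf P_N^v$ is replaced by $\mathbf I$. Carry out the proof of Lemma 3 in the first $N-1$ modes only. The result has $n$-rank at most 1 for $n<N$, so it is an outer product of vectors. The constant is $\gamma(1,N-1)=2-2^{2-N}$.

Conversely, for $x\in[-1,1]$ let $\mathcal A(x)$ have the entries $a_{1\dots1}=1+x$ and $a_{2\dots2}=1-x$, and zeros elsewhere. Then $e\le(1-|x|)^2$. Suppose that (2) holds with small $\delta$. The difference $\hat a_{1\dots1}-\hat a_{2\dots2}$ has opposite signs at $x=\pm1$, so at some $x$ these two entries have a common value $a$. If $\hat{\mathcal A}=U_1\circ\cdots\circ U_N$, then

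$$\|\hat{\mathcal A}\|^2\ge\prod_n2|(U_n)_1(U_n)_2|=2^Na^2.$$

The squared error at this $x$ is at least $2-4a+2^Na^2\ge2-2^{2-N}$, whereas $e\le1$. ■

For $N=3$ the family in the proof is that of Example 6 of Reference [1]. That example is thus a worst case, with price $3/2$.

### 4.2. Supersymmetric tensors

A supersymmetric tensor always has a supersymmetric best rank-1 approximation [10]. (The tensor in Example 3 of Reference [1] is invariant only under cyclic permutations, so there is no contradiction.) Although symmetry costs nothing for a single tensor, it raises the price of continuity above $3/2$.

**Theorem 2**

For supersymmetric $(I\times I\times I)$-tensors with $I\ge2$ and supersymmetric rank-1 approximations, the price of continuity is $c_s=1+\sqrt3/2$.

*Proof*

We first join two distinct supersymmetric best approximations of one tensor $\mathcal A$. After scaling and an orthogonal change of basis, they are $\mathcal A_\pm=U_{\pm\varphi}\circ U_{\pm\varphi}\circ U_{\pm\varphi}$, where $U_\alpha=(\cos\alpha\;\sin\alpha\;0\cdots0)^{\rm T}$ and $0<\varphi<\pi/2$.

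The function $\lambda(\alpha)=\langle\mathcal A,U_\alpha\circ U_\alpha\circ U_\alpha\rangle$ has value 1 and derivative 0 at $\pm\varphi$. Its odd part has the form $\sin\alpha\,(a+b\cos^2\alpha)$ and has a double zero at $\varphi$, so it vanishes. With $w=1/\cos\varphi$ and $z=w^2>1$, it follows that

$$\lambda(\alpha)=\tfrac32w\cos\alpha-\tfrac12w^3\cos^3\alpha,\qquad a_{111}=\tfrac12w(3-z),\qquad a_{122}=\tfrac12w.\tag{7}$$

Consequently

$$e(\mathcal A)=\|\mathcal A\|^2-1\ge a_{111}^2+3a_{122}^2-1=d(z),\qquad d(z)=\tfrac14[(z-2)^3+4].$$

If $z\ge3$, join $\mathcal A_+$ to $\mathcal A_-$ by two segments through the zero tensor. The ratio of the squared error to $e(\mathcal A)$ stays at most $1+1/d(z)\le9/5<c_s$.

If $z\le3$, use the path $\lambda(\alpha)U_\alpha\circ U_\alpha\circ U_\alpha$ with $|\alpha|\le\varphi$. On it $\lambda(\alpha)\ge a_{111}\ge0$, so the ratio is at most $1+(1-a_{111}^2)/d(z)=3z/(4d(z))$. This does not exceed $c_s$, because

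$$4d(z)-3z/c_s=(z-1-\sqrt3)^2(z-4+2\sqrt3)\ge0.\tag{8}$$

Now consider a family, and write approximations as $U\circ U\circ U$ with $U$ of arbitrary length. By compactness, each $x$ has a neighborhood on which $\mathcal A$ varies by less than $\eta$ and every optimal $U$ is within $\eta$ of an optimal $U$ for $\mathcal A(x)$. Subdivide $\Omega$ so that each edge lies in such a neighborhood, and choose best approximations at the vertices. On each edge, use a short segment in $U$, then the path constructed above for $\mathcal A(x)$, then another short segment. For small $\eta$ this gives (2) with $c=c_s$.

For the lower bound, take $z=1+\sqrt3$. Let $\mathcal A_0$ be the supersymmetric tensor with the entries in (7), and with all entries not related to these by symmetry equal to zero. By (8), $\|\mathcal A_0-\mathcal A_\pm\|^2=d(z)=3(w/2)^2/c_s$. For $x\in[-1,1]$, set

$$\mathcal A(x)=(1-|x|)\mathcal A_0+|x|\mathcal A_{\operatorname{sign}x}.$$

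Then $e(\mathcal A(x))\le(1-|x|)^2d(z)$. The entry $a_{122}(x)$ is at least $(1-|x|)w/2$ and is bounded away from zero.

If (2) holds with small $\delta$, then $\hat a_{222}=u_2^3$ changes sign. Where it vanishes, $\hat a_{122}=0$, so the squared error is at least $3a_{122}(x)^2\ge c_s\,e(\mathcal A(x))$. As $a_{122}(x)$ is bounded away from zero, (2) fails for any $c<c_s$ once $\delta$ is small enough. ■

## 5. ARBITRARY RANKS: THE EXACT CONSTANT

**Theorem 3**

If $N\ge3$ and $p\ge J-1$, then $c(k,N,p)=\gamma(k,N)$. In particular, $c(1,N,0)=2-2^{1-N}$. For $N\ge3$, the lower bound $c(k,N,p)\ge\gamma(k,N)$ holds for every $p\ge0$.

For the lower bound we need tensors on which projectors act like the independent random choices in (6). Let all $I_n=(k+1)r$. Split the index range into groups $h=0,\dots,k$ of size $r$, with coordinate projectors $\mathbf D_h$.

**Lemma 5**

Let $N\ge3$ and $\epsilon>0$. For all large $r$ there are unit-norm tensors $\mathcal T_0,\dots,\mathcal T_k$, with $\mathcal T_h$ supported on group $h$ in every mode, such that

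$$\Big|\langle\mathcal T_h,(\textstyle\bigotimes_n\mathbf P_n)\mathcal T_{h'}\rangle-\delta_{hh'}\prod_n\dfrac{\operatorname{tr}(\mathbf P_n\mathbf D_h)}{r}\Big|\le\epsilon\tag{9}$$

for all $h,h'$ and all projectors $\mathbf P_1,\dots,\mathbf P_N$. Here $\delta_{hh'}$ is the Kronecker delta.

This is proved in the Appendix.

*Proof of Theorem 3*

The upper bound is Lemma 3. For the lower bound, take $R_n=kr$ and $L>1$. On the simplex $x_h\ge0$, $\sum_hx_h=1$, define

$$\mathcal A(x)=\sum_{h=0}^ka_h(x)\mathcal T_h,\qquad a_h(x)=L-(L-1)\frac{x_h}{\max_ix_i}.$$

All weights lie in $[1,L]$ and one of them equals 1. Deleting that block shows that $e(\mathcal A(x))\le1$.

Let $\hat{\mathcal A}$ be continuous with $n$-ranks at most $kr+p$. We look for a point where its squared error is at least almost $\gamma(k,N)$. Since $\gamma(k,N)\le N$, we may assume that the squared error never exceeds $N$.

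Let $\mathbf Q_n(x)$ project on the kernel of $\mathbf G_n(\hat{\mathcal A}(x))$, and put

$$q_{nh}=\frac{\operatorname{tr}(\mathbf Q_n\mathbf D_h)}r\in[0,1],\qquad s_h=\frac1N\sum_nq_{nh}.$$

The rank constraint gives $\sum_hs_h\ge1-p/r$. Each $s_h$ is upper semicontinuous, since $\mathbf Q_n$ is the decreasing limit of $[\mathbf I+j\,\mathbf G_n(\hat{\mathcal A})]^{-1}$ as $j\to\infty$.

Apply (9) with $\mathbf P_n=\mathbf I-\mathbf Q_n$, and then the inequality of the arithmetic and geometric means. With $\epsilon'=\epsilon(k+1)^2L^2$ we obtain

$$\|\mathcal A-\hat{\mathcal A}\|^2\ge\sum_ha_h^2\Big[1-\prod_n(1-q_{nh})\Big]-\epsilon'\ge\sum_ha_h^2[1-(1-s_h)^N]-\epsilon'.\tag{10}$$

If $x_h=0$, then $a_h=L$, and (10) forces $s_h\le\zeta=(N+\epsilon')/L^2$. Let

$$\sigma=\frac{1-p/r}{k+1}-\zeta,$$

which is positive for the choices made below. At every $x$, the sum of the $s_h$ with $x_h>0$ is at least $(k+1)\sigma$. Hence $x$ lies in one of the closed sets $\{s_h\ge\sigma\}$ with $x_h>0$.

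The Knaster–Kuratowski–Mazurkiewicz lemma [11] states that closed sets with this covering property have a common point. At that point (10) gives

$$\|\mathcal A-\hat{\mathcal A}\|^2\ge(k+1)[1-(1-\sigma)^N]-\epsilon'.$$

Choose first $L$ large, then $\epsilon$ small, then $r$ large. The right-hand side comes arbitrarily close to $\gamma(k,N)$. ■

**Example 1**

Let $N=3$. With one parameter and no rank excess, the price is $7/4$. It is approached by rank-$(r,r,r)$ approximations of $(2r\times2r\times2r)$-tensors. With $p=1$, the prices for two, three and four parameters are $19/9$, $37/16$ and $61/25$, and no larger fixed excess lowers them. For matrices, Lemma 1 gives the price 1 in all four cases. □

## 6. ARBITRARY RANKS AND ARBITRARY RANK EXCESS

**Theorem 4**

Inequalities (4) hold for all $N\ge3$, $k\ge1$ and $p\ge0$.

The difficulty is to avoid paying the matrix loss of Lemma 2 once in every mode. We combine two devices.

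If a mode has few small singular values, we shrink all of them. This lowers $e$ by a proportional amount, so the total cost over all modes telescopes. Charging a loss to the shrinkage of singular values is an idea from the Frequent Directions algorithm [12].

If a mode has many small singular values, we discard generic directions among them. These are taken from a sketch that does not depend on $x$, as in Reference [5]. Such a sketch degenerates only in high codimension, and the codimensions of the different modes add up.

### 6.1. Derivation

*Lower bound.* Write $c=c(k,N,p)$. Theorem 3 gives

$$c\ge\gamma(k,N)\ge(k+1)\big[1-\exp(-N/(k+1))\big]\ge\tfrac12\min(k+1,N).$$

Lemma 2 gives $J/(p+1)\le c+1\le2c$. Together these prove the left inequality in (4).

*Upper bound.* By Lemmas 3 and 4, it suffices to prove $c\le75[N+J/(p+1)]$ under the assumption $p+1<J$. Because of the term $\delta$ in (2), we may assume that $\mathcal A(x)$ is piecewise linear. Fix $\eta>0$ and put $t(x)=e(\mathcal A(x))+\eta$.

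Let $s$ be a continuous function with $0\le s(u)\le u$. To *shrink mode $n$ by $s$* means to replace each singular value $\sigma$ of the $n$-mode matrix by $\sqrt{\sigma^2-s(\sigma^2)}$, keeping the singular vectors. This is a multiplication by a contraction in mode $n$. If the tensor is continuous and semialgebraic in $x$, and $s$ is so in $(x,u)$, then the result is continuous and semialgebraic in $x$.

**Step 1: reduction to excess $J-1$.** Lemma 3 gives a continuous semialgebraic family $\mathcal B_0$ with $n$-ranks at most $R_n+J-1$ and

$$\|\mathcal A-\mathcal B_0\|^2\le Nt,\qquad e(\mathcal B_0)\le t.\tag{11}$$

**Step 2: shrinking.** For $n=1,\dots,N$ we obtain $\mathcal B_n$ by shrinking mode $n$ of $\mathcal B_{n-1}$. All these tensors satisfy $e\le t$. For fixed $n$, write $R=R_n$ and $\mu_i=\mu_i(\mathbf G_n(\mathcal B_{n-1}))$. Define

$$\beta=\min\Big\{J,\ \max\Big\{p+1,\ \frac{8t}{\mu_{R-2J}}\Big\}\Big\},\qquad\theta=\frac{8t}\beta,\qquad b=\lfloor\beta\rfloor,$$

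$$\tau=(b+1-\beta)\mu_{R+b}+(\beta-b)\mu_{R+b+1},$$

where $8t/0=\infty$ and $8t/\infty=0$. The functions $\beta$, $\theta$ and $\tau$ are continuous and semialgebraic. They have the following properties.

(a) If $\beta<J$, then $\theta\le\mu_{R-2J}$. If $\beta=J$, then $\tau=\mu_{R+J}=0$.

(b) If $\beta>p+1$, then $R>2J$ and $\mu_{R-2J}\le\theta$.

(c) We have $\mu_{R+\lceil\beta\rceil}\le\tau\le\mu_{R+b}\le t/b\le\theta/4$.

We shrink mode $n$ by

$$s(u)=\min\{u,\ \tau,\ 2\tau(1-u/\theta)_+\}.$$

By (c), $s(u)=u$ for $u\le\tau$ and $s(u)=\tau$ for $\tau\le u\le\theta/2$. Also $s(u)=0$ for $u\ge\theta$. The new Gram matrix $\mathbf H_n=\mathbf G_n(\mathcal B_n)$ therefore satisfies

$$\operatorname{rank}\mathbf H_n\le R+\lceil\beta\rceil-1\le R+b.\tag{12}$$

By (a), either $\tau=0$ or at most $2J$ indices $i\le R$ have $\mu_i<\theta$. Hence

$$\|\mathcal B_{n-1}\|^2-\|\mathcal B_n\|^2=\sum_is(\mu_i)\le t+2J\tau.\tag{13}$$

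We claim that

$$e(\mathcal B_{n-1})-e(\mathcal B_n)\ge\tfrac12(p+1)\tau.\tag{14}$$

We may assume $\tau>0$, so that $\mu_{R+b}>0$. Let $\mathbf Y$ project on the row space of the $n$-mode matrix of a best approximation of $\mathcal B_{n-1}$. This row space has dimension at most $R$ and lies in the tensor product of the optimal subspaces of the other modes. Right multiplication of any $n$-mode matrix by $\mathbf Y$ thus gives a tensor that meets all the rank constraints $R_1,\dots,R_N$.

Let $V_i$ be the right singular vectors of the $n$-mode matrix of $\mathcal B_{n-1}$, and put $y_i=V_i^{\rm T}(\mathbf I-\mathbf Y)V_i\in[0,1]$. Then

$$\sum_i\mu_iy_i=e(\mathcal B_{n-1})\le t,\qquad e(\mathcal B_n)\le\sum_i[\mu_i-s(\mu_i)]y_i.$$

Since $\operatorname{rank}\mathbf Y\le R$, we have $\sum_{i\le R+b}y_i\ge b$. The indices with $\mu_i>\theta/2$ contribute at most $2t/\theta=\beta/4\le b/2$ to this sum. The other indices $i\le R+b$ have $s(\mu_i)=\tau$. So $\sum_is(\mu_i)y_i\ge\tau b/2$, and (14) follows from $b\ge p+1$.

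Summed over $n$, the left-hand sides of (14) give at most $t$. Furthermore, $\mathcal B_N=\mathbf C\mathcal B_0$ for a Kronecker product $\mathbf C$ of contractions, and $(\mathbf I-\mathbf C)^2\preceq\mathbf I-\mathbf C^2$. With (13) we conclude that

$$\|\mathcal B_0-\mathcal B_N\|^2\le\|\mathcal B_0\|^2-\|\mathcal B_N\|^2\le\Big(N+\frac{4J}{p+1}\Big)t.\tag{15}$$

**Step 3: discarding generic directions.** From now on we write $\beta_n$, $\theta_n$ and $b_n$. Note that $\mathbf G_n(\mathcal B_N)\preceq\mathbf H_n$. Let $\boldsymbol\Lambda_n$ be the result of applying $u\mapsto\min\{u,(2\theta_n-u)_+\}$ to $\mathbf H_n$. Its range is spanned by the eigenvectors of $\mathbf H_n$ with eigenvalues in $(0,2\theta_n)$. Consider the compact set

$$\Omega_n=\{x:\ \mu_{R_n+p+1}(\mathbf H_n)\ge\eta\}.$$

On $\Omega_n$, (12) forces $\beta_n>p+1$. By (b), the eigenvalues $\mu_i(\mathbf H_n)$ with $R_n-2J\le i\le R_n+1$ then lie in $(0,\theta_n]$. Thus $\operatorname{rank}\boldsymbol\Lambda_n\ge2J+2$ on $\Omega_n$.

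Choose constant vectors $S_{n,1},\dots,S_{n,2J}\in\mathbb R^{I_n}$. Put $\Gamma_{n,0}=\Omega$ and, for $1\le l\le J$,

$$\Gamma_{n,l}=\{x\in\Omega_n:\ \operatorname{rank}\big(\boldsymbol\Lambda_n(x)\,[S_{n,1}\cdots S_{n,J+l-1}]\big)<J\}.$$

These sets are compact and decrease with $l$.

Among the $(\rho\times(J+l-1))$-matrices with $\rho\ge2J+2$, those of rank below $J$ have codimension $(\rho-J+1)l\ge(J+3)l$. For fixed $x$, the choices of vectors for which $x\in\bigcap_n\Gamma_{n,l_n}$ therefore have codimension at least $(J+3)\sum_nl_n$. This condition is semialgebraic in $x$ and the vectors jointly. The point $x$ ranges over dimension at most $k$, and $k<J(J+3)/2$ by the definition of $J$. So for generic vectors

$$\bigcap_n\Gamma_{n,l_n}=\emptyset\qquad\text{whenever }\sum_nl_n\ge J/2.\tag{16}$$

Fix such vectors. By compactness there is a $\nu>0$ such that (16) also holds for the open $\nu$-neighborhoods of the sets. For $1\le i,l\le J$, define the continuous weights

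$$w_{n,i}=(\beta_n+1-i)_+,\qquad w_{n,J+l}=(\nu-\operatorname{dist}(x,\Gamma_{n,l}))_+,$$

where the distance to the empty set is infinite. Set

$$\mathbf K_n=\sum_{i=1}^{2J}w_{n,i}\,\boldsymbol\Lambda_nS_{n,i}S_{n,i}^{\rm T}\boldsymbol\Lambda_n .$$

At a given $x$, the positive weights $w_{n,J+l}$ are those with $l\le l_n(x)$, for certain integers with $\sum_nl_n(x)<J/2$. Hence

$$\operatorname{rank}\mathbf K_n\le\lceil\beta_n\rceil+l_n\le2\beta_n+l_n.$$

If $x\in\Omega_n$, then $x\notin\Gamma_{n,l_n+1}$ shows that the first $J+l_n$ vectors $\boldsymbol\Lambda_nS_{n,i}$ span at least $J$ dimensions. At most $J-b_n$ of them have weight zero. Hence $\operatorname{rank}\mathbf K_n\ge b_n$ on $\Omega_n$.

It follows that, for each integer $i\ge1$, the function $\mu_i(\mathbf K_n)$ is positive on the compact set $\Omega_n\cap\{\beta_n\ge i\}$. So there is a constant $\kappa>0$ with $\mu_{b_n}(\mathbf K_n)\ge\kappa$ on $\Omega_n$ for all $n$. Define the continuous families

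$$\mathbf E_n=(\mathbf I-\mathbf K_n/\kappa)_+,\qquad\mathcal C=(\textstyle\bigotimes_n\mathbf E_n)\mathcal B_N.$$

The range of $\mathbf I-\mathbf E_n$ equals that of $\mathbf K_n$, which lies in the range of $\boldsymbol\Lambda_n$. From (1) and $\theta_n=8t/\beta_n\le8t/(p+1)$ we get

$$\|\mathcal B_N-\mathcal C\|^2\le\sum_n\operatorname{tr}[(\mathbf I-\mathbf E_n)\mathbf H_n]\le\sum_n2\theta_n(2\beta_n+l_n)\le\Big(32N+\frac{8J}{p+1}\Big)t.\tag{17}$$

On $\Omega_n$, the matrix $\mathbf E_n$ annihilates at least $b_n$ dimensions inside the range of $\mathbf H_n$. By (12), the $n$-rank of $\mathcal C$ is then at most $R_n$. Outside $\Omega_n$ we have $\mu_{R_n+p+1}(\mathbf H_n)<\eta$. In both cases

$$\mu_{R_n+p+1}(\mathbf G_n(\mathcal C))<\eta.$$

**Step 4: removing the remainder.** For $n=1,\dots,N$, shrink mode $n$ by $s(u)=\min(u,\mu_{R_n+p+1})$, where the eigenvalue is that of the current $n$-mode Gram matrix. This gives a continuous family $\hat{\mathcal A}$ with $n$-ranks at most $R_n+p$ and $\|\mathcal C-\hat{\mathcal A}\|^2\le\eta\sum_nI_n$. Together with (11), (15) and (17), we obtain

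$$\|\mathcal A-\hat{\mathcal A}\|\le(1+2+\sqrt{32})\sqrt{\Big(N+\frac J{p+1}\Big)t}+\sqrt{\eta\sum_nI_n}.$$

Since $(3+\sqrt{32})^2<75$ and $\eta$ is arbitrary, Theorem 4 follows. ■

### 6.2. Interpretation

The two terms in (4) have different origins. The term $J/(p+1)$ comes from coinciding singular values. It is already present for matrices, and a rank excess removes it. The term $\min(k+1,N)$ comes from jumps between separate optima, and no fixed rank excess removes it.

**Example 2**

Let $p=0$ and $k=N^2$. Lemma 4 gives a bound of order $N^2$. Adding up $N$ worst-case matrix bounds, one for each mode, cannot do better, because of Lemma 2. Theorem 4 shows that the true price is of order $N$. More generally, for $k\ge N^2$ the price for tensors of order $N$ exceeds the price for matrices by at most an absolute factor. □

## 7. CONCLUSION

The jumps of the best rank-$(R_1,\dots,R_N)$ approximation can be avoided at a cost that depends on neither the sizes nor the ranks. For third-order tensors and one parameter, the sharp factor in the squared error is $7/4$. It is $3/2$ for rank 1, and $1+\sqrt3/2$ for supersymmetric rank 1. For every order $N\ge3$ we have found the exact factor when $p\ge J-1$, and the factor up to absolute constants for all $k$ and $p$. The exact value for $p<J-1$ is not determined here; the first such case is $k=2$, $p=0$.

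## APPENDIX

We prove Lemma 5. Give the tensors $\mathcal T_h$ independent entries $\pm r^{-N/2}$ on their supports, with equal probabilities, and collect all the signs in a vector $X$.

For fixed $h$, $h'$ and projectors, the scalar product in (9) equals $r^{-N}X^{\rm T}\mathbf MX$. Here $\mathbf M$ is an $(r^N\times r^N)$-block of $\bigotimes_n\mathbf P_n$, padded with zeros. Its spectral norm satisfies $\|\mathbf M\|_2\le1$, and $\|\mathbf M\|^2\le r^N$. The expectation $r^{-N}\operatorname{tr}\mathbf M$ is exactly the term subtracted in (9).

The Hanson–Wright inequality [13] states that, for an absolute constant $c_0>0$ and all $u>0$,

$$\Pr\{|X^{\rm T}\mathbf MX-\operatorname{tr}\mathbf M|>u\}\le2\exp\big[-c_0\min(u^2/\|\mathbf M\|^2,\ u/\|\mathbf M\|_2)\big].$$

We may assume $\epsilon\le1$. The left-hand side of (9) then exceeds $\epsilon/2$ with probability at most $2\exp(-c_0\epsilon^2r^N/4)$.

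By the usual volume argument, the projectors of size $I=(k+1)r$ have an $\epsilon/(4N)$-net in the spectral norm with at most $(1+8N/\epsilon)^{I^2}$ elements. There are thus $\exp(O(r^2))$ choices of $h$, $h'$ and $N$ net points. Since $N\ge3$, a union bound shows that for large $r$ some choice of signs satisfies (9) with $\epsilon/2$ for all these choices.

Replacing arbitrary projectors by the nearest net points changes each of the two terms in (9) by at most $\epsilon/4$. This proves the lemma. ■
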